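\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cls}{\mathcal C_{p,q,L}(\mathbb R^n)}

\title{Randomized Higher-Order Methods Accelerate\\ Fixed-Point Computation, but Only by $\widetilde\Theta(1/n)$ per Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang and Ryu proved that no deterministic method with access to finitely many derivatives improves on the factor $q^N$ that $N$ Picard steps achieve on $q$-contractions. We show that for randomized methods the answer depends on the dimension $n$, and for each fixed $q$ we locate the threshold up to logarithmic factors. Once $n$ exceeds $\widetilde\Theta(N/\varepsilon)$, no randomized or quantum method beats $(1-\varepsilon)q^N$, even with derivatives of all orders. Below this threshold, a simple randomized method that uses the Jacobian does beat it. The best linear rate of a randomized method in $\R^n$ is $q(1-\widetilde\Theta(1/n))$. Our exact lower bound allows both the smoothness constant and the initial distance to be prescribed, at an additive cost independent of $N$, and it extends to the exact residual constant for contractive and nonexpansive maps.
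\end{abstract}

\section{Introduction}

Let $F\colon\R^n\to\R^n$ be a $q$-contraction, $0<q<1$. We study the problem
\[
\begin{array}{ll}
\mbox{find} & x_\star\in\R^n\\
\mbox{such that} & F(x_\star)=x_\star
\end{array}
\]
under the promise $\|x_\star\|\le R$. Started at $x_0=0$, the Picard iteration $x_{t+1}=F(x_t)$ gives
\[
\|x_N-x_\star\|\le q^NR .
\]
Jang and Ryu~\cite{JR26} showed that this bound is optimal, including its constant, among deterministic methods that query $F,DF,\dots,D^pF$, even when $D^pF$ is $L$-Lipschitz. Their proof works in dimension $2N+O(\kappa\log(2/\varepsilon))$, where $\kappa:=1/(1-q)$ and $\varepsilon$ is the relative loss in the constant.

Can a method do better by randomizing? The hard map of~\cite{JR26} is built after the queries are known, so that each query falls in a narrow zone where the derivatives reveal nothing new. A random perturbation of the query can leave that zone. Their argument also chooses $R$ exponentially large in $N$, which raises the question of what holds for a given $R$.

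We answer both questions. Randomized higher-order methods are strictly faster than the Picard iteration in every dimension. For fixed $q$, however, the largest possible relative gain per query is $1/n$ up to logarithmic factors, so exact optimality returns when $n$ is slightly larger than $N$.

\paragraph{Contributions.}
Suppose that
\begin{equation}\label{eq:dim}
n\ \ge\ C\,\frac N\varepsilon\,\min\Bigl\{N,\ \kappa\log\frac{2N}{\varepsilon}\Bigr\}\,\log\frac{2N}{\delta},
\end{equation}
where $C$ is a sufficiently large absolute constant. For all $p$, $L$ and $R$, we construct a random smooth $q$-contraction with $\mathrm{Lip}(D^pF)\le L$ and $\|x_\star\|\le R$ on which every randomized or quantum method satisfies
\[
\|x_N-x_\star\|\ \ge\ (1-\varepsilon)q^NR-C_p\,\kappa^{3/2}(q/L)^{1/p}
\]
with probability at least $1-\delta$ (Theorem~\ref{thm:error}). The method may query anywhere in $\R^n$ and receives derivatives of all orders. The exponent $3/2$ cannot be lowered. We prove the corresponding statement for the exact residual constant of OC-Halpern, including the nonexpansive case (Theorem~\ref{thm:residual}).

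In the other direction, we give a randomized method that evaluates $F$ and $DF$ once per step and satisfies
\[
\E\|x_N-x_\star\|^2\le\Bigl(1-\frac1{4096\,\kappa^6n}\Bigr)^{N-2}q^{2N}\|x_0-x_\star\|^2
\]
(Theorem~\ref{thm:upper}). Thus the factor $N/\varepsilon$ in \eqref{eq:dim} is necessary, and the conclusion of~\cite{JR26} fails for randomized methods in the dimension used there. Finally, we bound the optimal linear rate $\rho_n(q)$ in fixed dimension from both sides (Corollary~\ref{cor:rate}):
\[
q\Bigl(1-\frac{C\kappa\log^2(2n)}{n}\Bigr)\ \le\ \rho_n(q)\ \le\ q\Bigl(1-\frac{1}{8192\,\kappa^6n}\Bigr).
\]

\subsection{Proof sketch}

Our starting point is the chain of~\cite{JR26},
\[
x\mapsto cv_1+\sum_i\varphi(\langle v_i,x\rangle)v_{i+1},
\]
with orthonormal $v_i$ and a scalar gate $\varphi$ that is flat near zero. Against a randomized method, the $v_i$ are drawn at random in advance. A query of norm $R$ then has inner products of order $R/\sqrt n$ with the undiscovered directions, while the flat zone must be narrower than $q^NR$. A gate of fixed width would therefore need $n$ exponential in $N$.

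We let the width depend on the query. It is a function $\tau(x)$ that grows like $\gamma$ times the norm of the unexplored part of $x$, where $\gamma=\widetilde O(n^{-1/2})$. This creates two difficulties. First, $\tau$ must not reveal the undiscovered directions. Second, the dependence on $\tau$ increases the Lipschitz constant, and any increase is paid $N$ times.

We resolve both by defining $\tau$ through an implicit equation. Coordinates smaller than $\tau$ enter this equation only through a Euclidean norm, so they reveal no direction. Coordinates larger than $2\tau$ enter as constants, so $\nabla\tau$ is orthogonal to every open gate. By this orthogonality, the relative increase in the Lipschitz constant is $O(k\gamma^2)$ rather than $O(\sqrt k\,\gamma)$, where $k$ is the number of gates that respond to $\tau$. We arrange that $k=\widetilde O(\kappa)$ at every point. The loss per query is then $\widetilde O(\kappa/n)$.

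The upper bound exploits the same scale. Gaussian noise of relative size $\sigma$ per coordinate increases the error by a fraction of order $n\sigma^2$. It also makes the Jacobian reliable on average over a distance $\sigma$, and a damped Newton correction then gains a fraction of order $\sigma$. With $\sigma$ of order $1/n$, the net gain is of order $1/n$.

\subsection{Prior work}\label{ss:prior}

\paragraph{Exact fixed-point complexity.}
For deterministic methods that query values, the optimality of the Picard rate goes back to Nemirovsky and Yudin~\cite{NY83}. The exact residual constant is due to Lieder~\cite{Lie21} and Park and Ryu~\cite{PR22}. Jang and Ryu~\cite{JR26} extended both lower bounds to deterministic higher-order methods. Theirs is the closest work to ours, and we use their flat gates and their cyclic chain for the residual. Cutting-plane methods~\cite{STW93,HS98} beat the Picard iteration when $n$ is small compared with $\kappa$. Theorem~\ref{thm:upper} improves the rate for all $n$ and $q$.

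\paragraph{Higher-order complexity with a prescribed radius.}
For monotone operators with $L$-Lipschitz $p$-th derivative, three recent papers~\cite{JY26,ZWZ26,ZCP26} show that the number of queries needed to reach residual $\epsilon$ is $(LR^{p+1}/\epsilon)^{2/(3p+2)}$, up to at most logarithmic factors. For nonexpansive maps, Jiang and Yoon~\cite{JY26} prove the deterministic lower bound $\Omega(\min\{R/\epsilon,(LR^{p+1}/\epsilon)^{2/(3p+2)}\})$. Zhang et al.~\cite{ZWZ26} prove a randomized lower bound for monotone variational inequalities on a ball, in dimension $O(N^3\log N)$. These lower bounds determine orders of growth. Ours determine the leading constant in the regime where higher-order methods do not improve the order.

\paragraph{Randomized and quantum lower bounds.}
Random rotations of chains are a standard tool~\cite{WS16,CDHS20}, and our comparison with a truncated run follows~\cite{BJLLS19,DG20}. The wall function of Bubeck et al.~\cite{BJLLS19} also reduces the dimension by comparing hidden coordinates with the unexplored part of a query. Our quantum argument is the hybrid method~\cite{BBBV97}, as applied to optimization by Garg et al.~\cite{GKNS21}. The equation for $\tau$ is a smooth relative of Huber's scale equation in robust statistics~\cite{Hub64}. Nesting scaled hard instances is an idea from~\cite{NY83}, and the Gaussian smoothing identity in Section~\ref{sec:fixed} is standard~\cite{NS17}.

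\subsection{Notation and definitions}

Norms are Euclidean norms or the induced operator norms, $z_+:=\max\{z,0\}$, and logarithms are natural. We set $\kappa:=1/(1-q)$, with $\kappa=\infty$ for $q=1$. The letter $C$ denotes absolute constants, and $C_j$ denotes constants depending only on $j$. Their values may change between occurrences. For $p\ge1$, $q\in(0,1]$ and $L>0$, the class $\cls$ consists of the $C^p$ maps $F\colon\R^n\to\R^n$ with $\|DF\|\le q$ everywhere and $\mathrm{Lip}(D^pF)\le L$. \emph{Smooth} means $C^\infty$. We center the promise $\|x_\star\|\le R$ at the origin, which loses nothing by translation.

For smooth $F$, the oracle returns $\mathcal J_F(x):=(D^jF(x))_{j\ge0}$. A \emph{randomized method} has a random seed independent of $F$. It chooses each $x_t$, $t\ge0$, as a measurable function of the seed and the answers at $x_0,\dots,x_{t-1}$. These functions are defined on all sequences of answers. This model contains the $p$-th order methods of~\cite{JR26} for every $p$.

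A \emph{quantum method} chooses a finite set $X\subset\R^n$ and a measurable encoding $\mathrm{enc}$ of answers by bit strings of some fixed length. It applies
\[
O_F\colon|x,y\rangle\mapsto|x,\ y\oplus\mathrm{enc}(\mathcal J_F(x))\rangle,\qquad x\in X,
\]
$N$ times, interleaved with unitaries that are independent of $F$ and may use a workspace. It then measures the first register to obtain $x_N$. The size of $X$ and the length of the encoding are unrestricted.

\paragraph{Organization.}
Section~\ref{sec:error} constructs the random chain and proves the error bound. Section~\ref{sec:residual} treats the residual. Section~\ref{sec:fixed} presents the faster method and the lower bound in fixed dimension. Section~\ref{sec:conclusion} lists what remains open.

\section{Fixed-point lower bound for randomized and quantum methods}\label{sec:error}

Our main lower bound is the following.

\begin{theorem}\label{thm:error}
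Let $p,N\ge1$ be integers, let $q,\varepsilon,\delta\in(0,1)$ and $L,R>0$, and let $n$ satisfy \eqref{eq:dim}. There is a random smooth map $F\in\cls$ with $\|x_\star\|\le R$ such that every randomized or quantum method satisfies
\[
\|x_N-x_\star\|\ge(1-\varepsilon)q^NR-C_p\,\kappa^{3/2}(q/L)^{1/p}
\]
with probability at least $1-\delta$.
\end{theorem}

Apply the theorem with $\varepsilon/2$, take $R$ large, and fix $F$ by averaging. This extends \cite[Theorem~2.1]{JR26} as follows.

\begin{corollary}
Under \eqref{eq:dim}, for every randomized or quantum method there is $F\in\cls$ such that $\|x_N-x_\star\|\ge(1-\varepsilon)q^N\|x_\star\|$ with probability at least $1-\delta$.
\end{corollary}

In the construction, $q\in(0,1]$, $N\ge1$ and $\eta\in(0,1/2]$ are parameters, and
\begin{equation}\label{eq:params}
\begin{gathered}
m:=N+1,\qquad \bar q:=(1-\eta)q,\qquad \lambda:=(1-\eta)^2q,\\
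k:=\min\{m,\ 2+\kappa\log(4/\eta)\},\qquad \gamma:=\max\{8m,\ 12k/\eta\}^{-1/2}.
\end{gathered}
\end{equation}
The matrix $V\in\R^{n\times m}$ has orthonormal columns $v_1,\dots,v_m$, and $e_1,\dots,e_m$ is the standard basis of $\R^m$. We write $x[i]:=\langle v_i,x\rangle$ and let $P_t$ be the orthogonal projector onto $\{v_1,\dots,v_t\}^\perp$.

\subsection{An auxiliary threshold function}

Fix a smooth even function $\vartheta\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\chi(z):=\int_0^z2y\,\vartheta(y)\,dy$. Then $\chi(z)=z^2$ for $|z|\le1$, $\chi'(z)=0$ for $|z|\ge2$, and
\[
0\le\chi\le4,\qquad|\chi'|\le4,\qquad z\chi'(z)\ge0 .
\]
For $0\le t\le m$ and $\tau>0$, define
\[
\Phi_t(x,\tau):=\frac{1+\gamma^2\|P_tx\|^2}{\tau^2}+\gamma^2\sum_{i=1}^t\chi\Bigl(\frac{x[i]}{\tau}\Bigr).
\]
We have $\partial_\tau\Phi_t<0$, and $\Phi_t(x,\cdot)$ decreases from $\infty$ to $0$. Hence $\Phi_t(x,\tau)=1$ has a unique solution $\tau_t(x)$, which is smooth in $x$. The function $\tau_t$ depends on $V$ only through $v_1,\dots,v_t$. Set $\tau(x):=\tau_m(x)$.

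\begin{lemma}\label{lem:tau}
For $0\le t\le m$ and $x\in\R^n$:
\begin{enumerate}[label=(\roman*)]
\item $1+\gamma^2\|P_tx\|^2\le\tau_t(x)^2\le2(1+\gamma^2\|P_tx\|^2)$;
\item $\tau=\tau_t$ on the open set $\Omega_t:=\{x:|x[i]|<\tau_t(x)\text{ for }t<i\le m\}$;
\item $\|\nabla\tau(x)\|^2\le6\gamma^2$, and $\langle\nabla\tau(x),v_i\rangle=0$ whenever $|x[i]|\ge2\tau(x)$;
\item $\|D^j\tau(x)\|\le C_j\gamma$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second term of $\Phi_t$ lies in $[0,4m\gamma^2]\subset[0,1/2]$. At $\tau_t(x)$ the first term therefore lies in $[1/2,1]$, which is (i).

If $|x[i]|\le\tau$ for all $i>t$, then $\chi(x[i]/\tau)=x[i]^2/\tau^2$ for these $i$, and so $\Phi_m(x,\tau)=\Phi_t(x,\tau)$. Taking $\tau=\tau_t(x)$ proves (ii).

From now on $\Phi:=\Phi_m$, and its derivatives are evaluated at $(x,\tau(x))$. By (i) and $z\chi'(z)\ge0$,
\begin{equation}\label{eq:dtau}
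-\partial_\tau\Phi\ge\frac{2(1+\gamma^2\|P_mx\|^2)}{\tau^3}\ge\frac1\tau .
\end{equation}
Since $\gamma\|P_mx\|\le\tau$, we also have
\[
\nabla_x\Phi=\frac{2\gamma^2}{\tau^2}P_mx+\frac{\gamma^2}{\tau}\sum_{i=1}^m\chi'\Bigl(\frac{x[i]}\tau\Bigr)v_i,
\qquad
\|\nabla_x\Phi\|^2\le\frac{4\gamma^2+16m\gamma^4}{\tau^2}\le\frac{6\gamma^2}{\tau^2}.
\]
Now (iii) follows from $\nabla\tau=-\nabla_x\Phi/\partial_\tau\Phi$.

For (iv), note that when $j+l\ge1$, the derivative $\partial_z^j\partial_\tau^l[\chi(z/\tau)]$ is $\tau^{-j-l}$ times a fixed compactly supported smooth function of $z/\tau$. For $j\ge1$ and unit vectors $h_1,\dots,h_j$, we have $\gamma^2\sum_i|h_1[i]\cdots h_j[i]|\le\gamma^2\sqrt m\le\gamma$. Together with $\tau\ge1$, $\gamma\|P_mx\|\le\tau$ and $m\gamma^2\le1$, these facts give
\[
|\partial_\tau^l\Phi|\le\frac{C_l}\tau\quad(l\ge1),
\qquad
\|D_x^j\partial_\tau^l\Phi\|\le\frac{C_{j+l}\,\gamma}\tau\quad(j\ge1,\ l\ge0).
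\]
Differentiate $\Phi(x,\tau(x))=1$ a total of $j$ times. This expresses $-\partial_\tau\Phi\cdot D^j\tau$ as a sum of at most $C_j$ terms. Each is a derivative of $\Phi$ of positive order, multiplied by derivatives of $\tau$ of orders between $1$ and $j-1$. Each contains an $x$-derivative of $\Phi$ or at least one derivative of $\tau$. By induction on $j$, each term has norm at most $C_j\gamma/\tau$, and \eqref{eq:dtau} gives (iv).
\end{proof}

\subsection{The random chain map}

Fix a smooth $\varphi\colon\R\to\R$ with $0\le\varphi'\le1$, $\varphi(z)=0$ for $z\le0$, and $\varphi(z)=z-1$ for $z\ge2$. Then $(z-1)_+\le\varphi(z)\le z_+$. Let $s_1,\dots,s_m>0$ be scales with
\begin{equation}\label{eq:scales}
s_{i+1}\le qs_i\qquad(1\le i<N).
\end{equation}
Define
\begin{gather*}
\mathrm{cap}_i(z):=z-\varphi(z-2s_i),\qquad
\mathrm{cut}_i(\tau):=\eta s_i+4+\varphi(2\tau-\eta s_i-3),\\
\psi_i(z,\tau):=\varphi\bigl(\mathrm{cap}_i(z)-\mathrm{cut}_i(\tau)\bigr),\qquad
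u_i(x):=\psi_i(x[i],\tau(x)),
\end{gather*}
and let $u:=(u_1,\dots,u_m)$. The $i$-th gate ignores $\tau$ when $\tau$ is much smaller than $\eta s_i$, and it is closed when $\tau$ is much larger than $s_i$.

\begin{lemma}\label{lem:gate}
The map $u\colon\R^n\to\R^m$ is smooth and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $0\le u_i\le2s_i$, and $u_i(x)=0$ if $x[i]\le2\tau(x)$.
\item $u_i(x)\ge\min\{x[i],2s_i\}-\eta s_i-7\tau(x)$.
\item If $0\le z_i\le s_i$ for all $i$, then $u_i(Vz)=\varphi(z_i-\eta s_i-4)\in[z_i-\eta s_i-5,\ (1-\eta)s_i]$.
\item $\|Du\|\le1+\eta$, and $\|D^ju\|\le C_j$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $\varphi$ give
\[
\min\{z,2s_i\}\le\mathrm{cap}_i(z)\le\min\{z,2s_i+1\},\qquad
\max\{4,2\tau\}\le\mathrm{cut}_i(\tau)\le\eta s_i+4+2\tau .
\]
Since $\tau(x)\ge1$, these imply (i) and (ii). For (iii), Lemma~\ref{lem:tau}(i) gives $2\tau(Vz)\le2\sqrt2<3$. Hence $\mathrm{cut}_i=\eta s_i+4$, while $\mathrm{cap}_i(z_i)=z_i$.

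To prove (iv), fix $x$ and write
\[
Du_i(x)h=\partial_z\psi_i\cdot h[i]+\partial_\tau\psi_i\cdot\langle\nabla\tau(x),h\rangle,
\qquad 0\le\partial_z\psi_i\le1,\quad|\partial_\tau\psi_i|\le2 .
\]
Both partial derivatives vanish unless $i\in I:=\{i:x[i]>2\tau(x)\}$. If $\partial_\tau\psi_i\ne0$, then $\eta s_i<2\tau<2s_i+1$, and so $\tau/2<s_i<2\tau/\eta$. By \eqref{eq:scales} and $\log(1/q)\ge1/\kappa$, this holds for at most $k$ indices.

Write $h=h'+h''$, where $h'$ is the projection of $h$ onto $\mathrm{span}\{v_i:i\in I\}$. Lemma~\ref{lem:tau}(iii) gives $\langle\nabla\tau,h\rangle=\langle\nabla\tau,h''\rangle$. Therefore
\[
\|Du(x)h\|\le\|h'\|+2\sqrt{6k}\,\gamma\|h''\|\le\sqrt{1+24k\gamma^2}\,\|h\|\le(1+\eta)\|h\| .
\]

The partial derivatives of $\psi_i$ of order $j\ge1$ are bounded by $C_j$, independently of $s_i$ and $\eta$. Expand $D^ju_i(x)[h_1,\dots,h_j]$ by the chain rule, for unit vectors $h_1,\dots,h_j$. In each term, $h_1$ appears either through the factor $h_1[i]$ or inside a derivative of $\tau$. By Lemma~\ref{lem:tau}(iv), the sum has absolute value at most $C_j(|h_1[i]|+\gamma)$. Summing the squares over $i$ and using $m\gamma^2\le1$ finishes the proof.
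\end{proof}

Let $c\in\R$, and let $U\in\R^{m\times m}$ satisfy $\|U\|\le1$ and $Ue_i\in\R e_{i+1}$ for $1\le i\le N$. The \emph{chain map} is
\begin{equation}\label{eq:chain}
F(x):=V\bigl(ce_1+\bar q\,Uu(x)\bigr).
\end{equation}
By Lemma~\ref{lem:gate}(iv),
\begin{equation}\label{eq:smooth}
\|DF\|\le(1-\eta^2)q,\qquad\|D^jF\|\le C_jq\quad(j\ge1).
\end{equation}
In particular, $F$ has a unique fixed point, even when $q=1$. The next lemma shows that $N$ queries do not suffice to leave the \emph{hidden region}
\[
H:=\{x:|x[m]|<\tau(x)\}.
\]

\begin{lemma}\label{lem:hide}
Fix $c$, $U$ and $s_1,\dots,s_m$, and let $V$ be a uniformly random orthonormal frame. Suppose that $n\ge m+6\gamma^{-2}\log(2m/\delta)$. Then every randomized method run on \eqref{eq:chain} has $x_0,\dots,x_N\in H$ with probability at least $1-\delta$. Every quantum method has $x_N\in H$ with probability at least $1-\delta$.
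\end{lemma}

\begin{proof}
For $0\le t\le N$, the truncated map
\[
F_t(x):=cv_1+\bar q\sum_{i=1}^t\psi_i(x[i],\tau_t(x))\,VUe_i
\]
depends only on $v_1,\dots,v_{t+1}$. By Lemmas~\ref{lem:tau}(ii) and~\ref{lem:gate}(i), we have $\Omega_t\subset H$ and $F=F_t$ on $\Omega_t$. Since $\Omega_t$ is open, $\mathcal J_F=\mathcal J_{F_t}$ there.

Condition on $v_1,\dots,v_t$ and fix $x$. Each $v_i$ with $i>t$ is uniform on the unit sphere of the range of $P_t$, and $\tau_t(x)$ is a fixed number larger than $\gamma\|P_tx\|$. We use the cap bound \cite[Lemma~2.2]{Bal97}: if $v$ is uniform on the unit sphere of $\R^d$ and $e$ is a unit vector, then $\Pr(\langle v,e\rangle\ge\gamma)\le\exp(-d\gamma^2/2)$. It gives
\begin{equation}\label{eq:cap}
\Pr(x\notin\Omega_t\mid v_1,\dots,v_t)\le2m\exp\bigl(-(n-m)\gamma^2/2\bigr)\le\delta':=\frac\delta{4m^2}.
\end{equation}

Run a randomized method, answering the query with index $t$ by $F_t$, and call the resulting points $\hat x_t$. Then $\hat x_t$ depends only on the seed and $v_1,\dots,v_t$. By \eqref{eq:cap}, with probability at least $1-m\delta'$ we have $\hat x_t\in\Omega_t$ for all $t\le N$. On this event, induction shows that the run coincides with the run on $F$.

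For a quantum method, similarly replace the call with index $t=0,\dots,N-1$ by $O_{F_t}$. Let $\xi_t$ be the state just before that call, and let $\xi_N$ be the final state. Then $\xi_t$ depends only on $v_1,\dots,v_t$. Let $\Pi_t$ project onto the basis states whose first register lies outside $\Omega_t$. We have $\|(O_F-O_{F_t})\xi_t\|\le2\|\Pi_t\xi_t\|$, and \eqref{eq:cap} gives $\E\|\Pi_t\xi_t\|^2\le\delta'$. By unitarity, the final state $\xi$ of the true run satisfies
\[
\|\Pi_N\xi\|\le\|\Pi_N\xi_N\|+\|\xi-\xi_N\|\le\|\Pi_N\xi_N\|+2\sum_{t<N}\|\Pi_t\xi_t\| .
\]
Minkowski's inequality now yields $\Pr(x_N\notin\Omega_N)=\E\|\Pi_N\xi\|^2\le(2N+1)^2\delta'\le\delta$.
\end{proof}

\subsection{Proof of the error lower bound}

Let $q<1$ and $R>0$. In \eqref{eq:chain}, choose
\begin{equation}\label{eq:errinst}
\begin{gathered}
s_i:=R\sqrt{1-\lambda^2}\,\lambda^{i-1}\quad(i\le N),\qquad s_m:=R\lambda^N,\qquad c:=s_1,\\
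Ue_i:=e_{i+1}\quad(i<N),\qquad Ue_N:=\sqrt{1-\lambda^2}\,e_m,\qquad Ue_m:=\lambda e_m .
\end{gathered}
\end{equation}
The nonzero rows of $U$ are orthonormal, so $\|U\|=1$. The vector $s=(s_1,\dots,s_m)$ satisfies \eqref{eq:scales}, $\|s\|=R$, and $s=ce_1+\lambda Us$.

\begin{lemma}\label{lem:error}
With the choice \eqref{eq:errinst}, we have $\|x_\star\|\le R$, $\sup_x\|F(x)\|\le3R$, and
\[
\|x-x_\star\|\ge(1-\eta)\lambda^NR-15\kappa^{3/2}\qquad\text{for all }x\in H .
\]
\end{lemma}

\begin{proof}
The bound on $\|F\|$ follows from Lemma~\ref{lem:gate}(i). Inequalities between vectors below are coordinatewise. Since $U$ has nonnegative entries, Lemma~\ref{lem:gate}(iii) shows that $0\le z\le s$ implies
\[
0\le ce_1+\bar qUu(Vz)\le ce_1+\lambda Us=s .
\]
Thus $F$ maps the box $\{Vz:0\le z\le s\}$ into itself. It follows that $x_\star=Vz$ for some $0\le z\le s$, and $\|x_\star\|\le R$.

By Lemma~\ref{lem:gate}(iii) again, the deficit $d:=s-z$ satisfies
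\[
d=\bar qU\bigl((1-\eta)s-u(x_\star)\bigr)\le\bar qU(d+5\cdot\mathbf 1),
\]
where $\mathbf 1$ is the all-ones vector. Hence $d_1=0$ and $d_{i+1}\le q(d_i+5)$ for $i<N$, which gives $d_N+5\le5\kappa$. The last coordinate gives $d_m\le5\kappa\sqrt{1-\lambda^2}+\lambda(d_m+5)$. As $\lambda\le q$,
\[
d_m\le5\kappa\sqrt{\frac{1+\lambda}{1-\lambda}}+\frac5{1-\lambda}\le13\kappa^{3/2}.
\]

For $x\in H$, Lemma~\ref{lem:tau}(i) gives $x[m]\le\sqrt2(1+\gamma\|P_mx\|)$. Since $P_mx_\star=0$ and $\gamma^2\le\eta$,
\[
z_m-\sqrt2\le(z_m-x[m])+\sqrt2\,\gamma\|P_mx\|\le\sqrt{1+2\gamma^2}\,\|x-x_\star\|\le(1+\eta)\|x-x_\star\| .
\]
The claim follows from $z_m\ge\lambda^NR-13\kappa^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Take $\eta:=\varepsilon/(3N)$. Then $(1-\eta)\lambda^N=(1-\eta)^{2N+1}q^N\ge(1-\varepsilon)q^N$. By \eqref{eq:params}, condition \eqref{eq:dim} implies the hypothesis of Lemma~\ref{lem:hide}.

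Let $a:=(C_{p+1}q/L)^{1/p}$, with the constant from \eqref{eq:smooth}. Let $\widetilde F$ be the random chain \eqref{eq:errinst} with radius $R/a$, and set $F(x):=a\widetilde F(x/a)$. Then $\|DF\|\le q$, $\|D^{p+1}F\|\le L$ and $\|x_\star\|\le R$. A method for $F$ becomes a method for $\widetilde F$ after rescaling. By Lemmas~\ref{lem:hide} and~\ref{lem:error}, with probability at least $1-\delta$,
\[
\|x_N-x_\star\|\ge(1-\varepsilon)q^NR-15a\kappa^{3/2}.\qedhere
\]
\end{proof}

\section{Residual lower bound for contractive and nonexpansive maps}\label{sec:residual}

The same gates give the exact constant for the residual $\|x-F(x)\|$. Here $q=1$ is allowed.

\begin{theorem}\label{thm:residual}
Let $p,N\ge1$ be integers, let $q\in(0,1]$, $\varepsilon,\delta\in(0,1)$ and $L,R>0$, and let $n$ satisfy \eqref{eq:dim}. There is a random smooth map $F\in\cls$, with a unique fixed point and $\|x_\star\|\le R$, such that every randomized or quantum method satisfies
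\[
\|x_N-F(x_N)\|\ge(1-\varepsilon)(1+q)\Bigl(\sum_{j=0}^Nq^{-j}\Bigr)^{-1}R-C_p\sqrt{\min\{N+1,\kappa\}}\,(q/L)^{1/p}
\]
with probability at least $1-\delta$.
\end{theorem}

We compare our lower bounds with two known upper bounds. Neither is used in the proofs of our theorems.

\begin{proposition}[Known residual bounds]\label{prop:known}
Let $F\in\cls$ have a fixed point with $\|x_\star\|\le R$.
\begin{enumerate}[label=(\roman*)]
\item OC-Halpern, started at $0$, satisfies $\|x_N-F(x_N)\|\le(1+q)(\sum_{j=0}^Nq^{-j})^{-1}R$~\cite{PR22}.
\item For $Q:=LR^{p+1}/\epsilon\ge2$, a deterministic method using $F,\dots,D^pF$ reaches residual $\epsilon$ in $O_p(Q^{2/(3p+2)}\log Q)$ queries~\cite{JY26}.
\end{enumerate}
\end{proposition}

Part (i) matches the leading term of Theorem~\ref{thm:residual}. For $q=1$ we obtain the following.

\begin{corollary}
Suppose that $L^{1/p}R\ge C_pN^{3/2}/\varepsilon$ and $n\ge C\varepsilon^{-1}N^2\log(2N/\delta)$. For every randomized or quantum method, there is $F\in\mathcal C_{p,1,L}(\R^n)$ with $\|x_\star\|\le R$ such that, with probability at least $1-\delta$, the residual of $x_N$ is at least $1-\varepsilon$ times the Halpern bound $2R/(N+1)$.
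\end{corollary}

Part (ii) shows that the exponents in both additive terms are optimal. Fix $p$, $L=1$ and $0<b<3/2$. If $R=\kappa^b$ and $q\to1$, the method in (ii) reaches residual $R/(100\kappa)$, and hence error $R/100$, in $N=o(\kappa)$ queries. Since $q^N\to1$, the factor $\kappa^{3/2}$ in Theorem~\ref{thm:error} cannot be replaced by a smaller power of $\kappa$. If $q=1$ and $R=N^b$, the same method reaches residual $o(R/N)$ in $N$ queries. So $\sqrt{N+1}$ cannot be replaced by a smaller power in Theorem~\ref{thm:residual}.

\subsection{Residual lower bound on the hidden region}

Put $S_1:=\sum_{j=0}^Nq^j$ and $S_2:=\sum_{j=0}^Nq^{2j}$. Then
\begin{equation}\label{eq:sums}
S_2=\frac{1+q^m}{1+q}S_1,\qquad S_1\le2S_2,\qquad S_1\le\min\{m,\kappa\}\le k .
\end{equation}
Let $U$ be the signed cyclic shift used in~\cite{JR26}: $Ue_i:=e_{i+1}$ for $i\le N$, and $Ue_m:=-e_1$. Define
\begin{gather*}
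s_i:=\lambda^{i-1}R/\sqrt{S_2}\quad(1\le i\le m+1),\\
z_1:=s_1,\qquad z_{i+1}:=\bar q\,\varphi(z_i-\eta s_i-4)\quad(1\le i\le m),\qquad c:=s_1+z_{m+1}.
\end{gather*}

\begin{lemma}\label{lem:residual}
With these choices, the map \eqref{eq:chain} has $\|x_\star\|\le R$, and every $x\in H$ satisfies
\[
\|x-F(x)\|\ge\frac{\lambda^N(1+\lambda^m)}{(1+9\eta)S_2}R-22\sqrt{S_1}.
\]
\end{lemma}

\begin{proof}
By induction, $0\le z_i\le s_i$ and $s_{i+1}-z_{i+1}\le q(s_i-z_i+5)$. Hence
\begin{equation}\label{eq:c}
s_1\le c\le2s_1,\qquad c\ge(1+\lambda^m)s_1-5S_1 .
\end{equation}
Lemma~\ref{lem:gate}(iii) shows that $\sum_{i\le m}z_iv_i$ is the fixed point. Its squared norm is at most $\sum_{i\le m}s_i^2\le R^2$.

Let $x\in H$, $r:=x-F(x)$ and $\tau:=\tau(x)$. Since $u_m(x)=0$,
\[
x[1]=c+r[1],\qquad x[i+1]=\bar q\,u_i(x)+r[i+1]\quad(i\le N),\qquad P_mx=P_mr .
\]
Set $d_i:=(c\lambda^{i-1}-x[i])_+$. By \eqref{eq:c} we have $s_i\le c\lambda^{i-1}\le2s_i$, so Lemma~\ref{lem:gate}(ii) gives
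\[
u_i(x)\ge(1-\eta)c\lambda^{i-1}-d_i-7\tau .
\]
Thus $d_1\le|r[1]|$ and $d_{i+1}\le q(d_i+7\tau)+|r[i+1]|$. On the other hand, $x\in H$ gives $d_m\ge c\lambda^N-\tau$. We unroll the recursion, use $\tau\le\sqrt2(1+\gamma\|P_mr\|)$, and apply the Cauchy--Schwarz inequality:
\begin{align*}
c\lambda^N&\le\sum_{i=1}^mq^{m-i}|r[i]|+7S_1\tau\\
&\le\sum_{i=1}^mq^{m-i}|r[i]|+10S_1\gamma\|P_mr\|+10S_1
\le\sqrt{S_2+100S_1^2\gamma^2}\,\|r\|+10S_1 .
\end{align*}
By \eqref{eq:sums} and \eqref{eq:params}, $100S_1^2\gamma^2\le200S_2k\gamma^2\le18\eta S_2$. The square root is therefore at most $(1+9\eta)\sqrt{S_2}$. The claim follows from \eqref{eq:c} and $15S_1/\sqrt{S_2}\le22\sqrt{S_1}$.
\end{proof}

\subsection{Proof of the residual lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
Take $\eta:=\varepsilon/(15N)$, so that \eqref{eq:dim} again implies the hypothesis of Lemma~\ref{lem:hide}. By $(1+9\eta)^{-1}\ge(1-\eta)^9$ and \eqref{eq:sums},
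\[
\frac{\lambda^N(1+\lambda^m)}{(1+9\eta)S_2}\ge(1-\eta)^{4N+11}\,\frac{q^N(1+q^m)}{S_2}\ge(1-\varepsilon)(1+q)\Bigl(\sum_{j=0}^Nq^{-j}\Bigr)^{-1}.
\]
Let $\widetilde F$ be the random chain of Lemma~\ref{lem:residual} with radius $R/a$, where $a:=(C_{p+1}q/L)^{1/p}$. By \eqref{eq:smooth}, the map $F(x):=a\widetilde F(x/a)$ belongs to $\cls$. Lemmas~\ref{lem:hide} and~\ref{lem:residual} give the theorem, with additive term $22a\sqrt{S_1}\le22a\sqrt{\min\{N+1,\kappa\}}$.
\end{proof}

\section{The optimal rate in fixed dimension}\label{sec:fixed}

We now fix $n$ and $q\in(0,1)$. Set
\[
\beta:=\frac1{1024\,\kappa^5n},\qquad\alpha:=8\kappa^2\beta,\qquad\zeta:=4n\alpha^2=\frac\beta{4\kappa}=\frac1{4096\,\kappa^6n}.
\]
With independent standard Gaussian vectors $g_t\in\R^n$, consider the method
\begin{equation}\label{eq:method}
x_{t+1}=F(x_t)+\beta_t\,DF(x_t)\bigl(F(x_t)-x_t\bigr)+\alpha q\,\|F(x_t)-x_t\|\,g_t,
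\end{equation}
where $\beta_0:=0$ and $\beta_t:=\beta$ for $t\ge1$. Each step uses one value and one Jacobian--vector product. The method needs neither $R$ nor $L$.

\begin{theorem}\label{thm:upper}
If $F\colon\R^n\to\R^n$ is $C^1$ and $\|DF\|\le q$, then for every $N\ge0$ the method \eqref{eq:method} satisfies
\[
\E\|x_N-x_\star\|^2\le(1-\zeta)^{N-2}q^{2N}\|x_0-x_\star\|^2 .
\]
\end{theorem}

For fixed $q$, no method gains much more, however large $N$ is compared with $n$.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ with the following property. Suppose that $\eta:=C\kappa\log^2(2n)/n\le1/4$. Then there is $c_0=c_0(n,q)>0$ such that, for all $p$, $L$ and $N$, there are $R>0$ and a random smooth $F\in\cls$ with $\|x_\star\|\le R$ on which every randomized method satisfies
\[
\E\|x_N-x_\star\|\ge c_0\bigl((1-4\eta)q\bigr)^NR .
\]
\end{theorem}

Fix $p$ and $L$. Let $\rho_n(q)$ be the infimum of the numbers $\rho>0$ for which some randomized method and some constant $B$ satisfy $\E\|x_N-x_\star\|\le B\rho^N\|x_\star\|$ for all $N$ and all smooth $F\in\cls$.

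\begin{corollary}\label{cor:rate}
For every $n\ge1$,
\[
\frac1{8192\,\kappa^6n}\ \le\ 1-\frac{\rho_n(q)}q\ \le\ \frac{C\kappa\log^2(2n)}n .
\]
Moreover, if $N\ge2$, $\delta=\varepsilon\le1/2$, and the conclusion of Theorem~\ref{thm:error} holds in $\R^n$ for all $R$, then
\[
n\ge\frac{N-2}{24576\,\kappa^6\varepsilon}.
\]
\end{corollary}

\begin{proof}
The first statement follows from the two theorems and $\sqrt{1-\zeta}\le1-\zeta/2$. Its right inequality is trivial when $\eta>1/4$. For the second, run \eqref{eq:method} from $x_0=0$ and let $R\to\infty$. Comparing mean squared errors gives $e^{-6\varepsilon}\le(1-\varepsilon)^3\le(1-\zeta)^{N-2}$, so $\zeta(N-2)\le6\varepsilon$.
\end{proof}

\subsection{Proof of the upper bound}

Translate so that $x_\star=0$, and put $T(y):=F(y)+\beta DF(y)(F(y)-y)$. The Jacobian correction can be harmful at an individual point. The next lemma controls its effect on average.

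\begin{lemma}\label{lem:step}
Let $x\in\R^n$, $\sigma>0$ and $y:=x+\sigma g$, where $g$ is standard Gaussian. Let $\nu^2:=\E\|y\|^2=\|x\|^2+n\sigma^2$. Then
\[
\E\|T(y)\|^2\le q^2\Bigl[\Bigl(1-\frac{2\beta}\kappa+8\beta^2+\frac{2\beta^2\nu}\sigma\Bigr)\nu^2+n\sigma^2\Bigr].
\]
\end{lemma}

\begin{proof}
Consider the slack $\Delta(y):=q^2\|y\|^2-\|F(y)\|^2\ge0$. With $J:=DF(y)$,
\[
\nabla\Delta(y)=2q^2y-2J^{\mathsf T}F(y),\qquad\|\nabla\Delta(y)\|\le4q^2\|y\| .
\]
Expand $\|T(y)\|^2$, and use $\langle F(y),JF(y)\rangle\le q^3\|y\|^2$ and $\|J(F(y)-y)\|\le2q\|y\|$. This gives
\begin{equation}\label{eq:expand}
\|T(y)\|^2\le q^2\Bigl(1-\frac{2\beta}\kappa+4\beta^2\Bigr)\|y\|^2+\beta\langle\nabla\Delta(y),y\rangle-\Delta(y).
\end{equation}
The function $\bar\Delta(x'):=\E\Delta(x'+\sigma g)$ is smooth and nonnegative, and $\nabla\bar\Delta(x')=\E\nabla\Delta(x'+\sigma g)$. Differentiating the Gaussian density and applying the Cauchy--Schwarz inequality, we get, for $\|x'\|\le\|x\|$,
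\[
D^2\bar\Delta(x')[h,h]=\frac1\sigma\E\bigl[\langle\nabla\Delta(x'+\sigma g),h\rangle\langle g,h\rangle\bigr]\le\frac{4q^2\nu}\sigma\|h\|^2 .
\]
Since $\bar\Delta((1-\beta)x)\ge0$, Taylor's theorem at $x$ gives
\[
\E\bigl[\beta\langle\nabla\Delta(y),x\rangle-\Delta(y)\bigr]=\beta\langle\nabla\bar\Delta(x),x\rangle-\bar\Delta(x)\le\frac{2q^2\beta^2\nu^3}\sigma .
\]
Finally,
\[
\beta\,\E\langle\nabla\Delta(y),\sigma g\rangle\le4q^2\beta\nu\sigma\sqrt n\le q^2(4\beta^2\nu^2+n\sigma^2).
\]
Insert the last two bounds in the expectation of \eqref{eq:expand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $x_t$. If $x_t=0$, all later iterates are $0$. Otherwise $x_{t+1}=x+\sigma g_t$, where
\[
\|x\|\le(1+2\beta)q\|x_t\|,\qquad\frac{\alpha q}\kappa\|x_t\|\le\sigma\le2\alpha q\|x_t\| .
\]
Thus $n\sigma^2\le\zeta q^2\|x_t\|^2$ and $\nu\le2q\|x_t\|$. It follows that $2\beta^2\nu/\sigma\le4\beta^2\kappa/\alpha=\beta/(2\kappa)$. Also $8\beta^2\le\beta/(2\kappa)$. Since $\beta/\kappa=4\zeta$, Lemma~\ref{lem:step} gives, after averaging over $x_t$,
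\[
\E\|T(x_{t+1})\|^2\le(1-4\zeta)q^2\,\E\|x_{t+1}\|^2+\zeta q^4\,\E\|x_t\|^2 .
\]
The noise in the next step has conditional mean zero, so
\[
\E\|x_{t+2}\|^2\le\E\|T(x_{t+1})\|^2+\zeta q^2\,\E\|x_{t+1}\|^2 .
\]
Hence the numbers $E_t:=q^{-2t}\E\|x_t\|^2$ satisfy $E_{t+2}\le(1-3\zeta)E_{t+1}+\zeta E_t$. Because $\beta_0=0$, we also have $E_1\le(1+\zeta)E_0$. As $(1-3\zeta)(1-\zeta)+\zeta\le(1-\zeta)^2$, induction gives $E_t\le(1-\zeta)^{t-2}E_0$.
\end{proof}

\subsection{Proof of the lower bound}

A chain in $\R^n$ has at most $n$ links. To handle longer runs, we place a small independent chain at the fixed point of the first one, and repeat.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{One block.}
Set $q_0:=(1-\eta)q$ and $m:=\lceil\eta^{-1}\log(256/\eta^2)\rceil$. Use the construction \eqref{eq:errinst} with $q_0$ in place of $q$ and $m-1$ in place of $N$, so that $\lambda=(1-\eta)^3q$. With $\delta=1/2$, Lemma~\ref{lem:hide} requires dimension $O(\kappa\eta^{-1}\log^2(1/\eta))$. This is at most $n$ when the constant defining $\eta$ is large, because then $1/\eta\le n$.

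Take the radius in Lemma~\ref{lem:error} large and rescale it to $1$. We obtain a random smooth map $G$ with $\|DG\|\le q_0$ and $\|G\|\le3$, whose fixed point $w$ has $\|w\|\le1$. For every randomized method run on $G$, with probability at least $1/2$,
\begin{equation}\label{eq:block}
\|x_t-w\|>r:=\lambda^{m-1}/2\qquad(0\le t<m).
\end{equation}

\emph{Nesting.}
Choose a smooth $h\colon[0,\infty)\to[0,\infty)$ with $h=0$ on $[0,\eta r/4]$, $h(y)=y$ for $y\ge r$, and $0\le h'\le1+\eta$. This is possible because $(1+\eta)(1-\eta/4)>1$. The radial map $\Psi(y):=h(\|y\|)y/\|y\|$, with $\Psi(0):=0$, is smooth and has $\|D\Psi\|\le1+\eta$. Choose also a smooth $\omega\colon\R^n\to[0,1]$ with $\omega(y)=1$ for $\|y\|\le\eta r/8$, $\omega(y)=0$ for $\|y\|\ge\eta r/4$, and $\|\nabla\omega\|\le16/(\eta r)$.

Let $\theta:=q\eta^2r/64$, $G_0:=0$ and $w_0:=0$. Given $G_j$, draw an independent block $(G,w)$ and set
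\[
G_{j+1}(x):=G\bigl(w+\Psi(x-w)\bigr)+\theta\,\omega(x-w)\,G_j\Bigl(\frac{x-w}\theta\Bigr),\qquad w_{j+1}:=w+\theta w_j .
\]
We show by induction that
\[
\|G_j\|\le4,\quad\|w_j\|\le2,\quad G_j(w_j)=w_j,\quad\|DG_j\|\le q,\quad\|DG_j(x)\|\le q_0\ \text{ for }\|x\|\ge2 .
\]
The first three properties pass to $j+1$ because $4\theta\le1$ and $2\theta\le\eta r/8$. For the last two, put $y:=x-w$ and distinguish three cases.
\begin{itemize}
\item If $\|y\|\ge\eta r/4$, the second term has zero derivative, and $\|DG_{j+1}(x)\|\le(1+\eta)q_0\le q$. If moreover $\|y\|>r$, then $G_{j+1}=G$ near $x$. This includes all $x$ with $\|x\|\ge2$.
\item If $\|y\|\le\eta r/8$, then $DG_{j+1}(x)=DG_j(y/\theta)$.
\item Otherwise, the first term is locally constant and $\|y/\theta\|\ge2$. Hence $\|DG_{j+1}(x)\|\le q_0+64\theta/(\eta r)=q$.
\end{itemize}

\emph{Counting queries.}
We claim that every randomized method run on $G_j$ satisfies, with probability at least $2^{-j}$,
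\[
\|x_t-w_j\|\ge\theta^j\qquad(0\le t<jm).
\]
For $j=0$ there is nothing to prove. For $j+1$, consider the event that \eqref{eq:block} holds when the method is run on the outer block $G$. It has probability at least $1/2$ and is determined by $G$ and the seed. On this event, the first $m$ queries and answers for $G_{j+1}$ are the same as for $G$. These queries are at distance at least $r-2\theta\ge\theta^{j+1}$ from $w_{j+1}$.

Now fix $G$ and a seed in this event. The answer of $G_{j+1}$ at $x$ can be computed from the answer of $G_j$ at $(x-w)/\theta$. The points $(x_t-w)/\theta$, $t\ge m$, therefore form a method for the independent map $G_j$. The induction hypothesis proves the claim.

Take $j:=\lfloor N/m\rfloor+1$. By the choice of $m$,
\[
\frac\theta2=\frac{q\eta^2\lambda^{m-1}}{256}\ge(\lambda e^{-\eta})^m\ge\bigl((1-4\eta)q\bigr)^m .
\]
Hence
\[
\E\|x_N-w_j\|\ge(\theta/2)^j\ge\frac\theta2\bigl((1-4\eta)q\bigr)^N .
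\]
By \eqref{eq:smooth} and the chain rule, $\|D^{p+1}G_j\|$ is bounded by a nonrandom constant. For large $a$, the map $F(x):=aG_j(x/a)$ therefore belongs to $\cls$. The theorem follows with $R:=2a$ and $c_0:=\theta/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed contraction factor, randomization and derivatives together improve the Picard rate in $\R^n$ by a fraction $\widetilde\Theta(1/n)$. When the dimension exceeds the number of queries by logarithmic factors, the Picard iteration and OC-Halpern retain their optimal leading constants against all randomized and quantum methods, up to additive terms that account for smoothness.

Our bounds on $1-\rho_n(q)/q$ differ by a factor $\log^2n$ and by a power of $\kappa$, so the joint dependence on $n$ and $q$ remains open. In particular, we do not know whether the dimension $\widetilde O(N^2)$ is necessary in Theorem~\ref{thm:residual} when $q=1$. We have also proved the fixed-dimension lower bound only for classical methods.

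\end{document}
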